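# The Critical Exponents of Schatten Quasi-Norm Minimization in Random Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of sensor network localization returns solutions of too high a rank when the network is sparse. Schatten $p$-regularization was proposed as a remedy, with no theory for the choice of $p$. We give such a theory for the global minimizers of the regularized program. The setting is a random planar unit-disk network with exact distances and $n$ nodes on average. All statements hold with probability tending to one.

At constant mean degree, the minimizers locate all but $o(n)$ of the localizable sensors, to a vanishing fraction of the radio range, if and only if $p<1/2$. This holds at every degree when a fixed fraction of the nodes are anchors, and at every large enough degree with three suitably placed anchors.

With three random anchors and mean degree $a\log n$, $0<a<1$, the critical exponent is $(1+2a)/(2+2a)$. Above it, at least $n^{1-a-\epsilon}$ localizable sensors are misplaced, for every $\epsilon>0$. Below it, polynomially fewer are. Moreover, for each $p<3/4$ and $a$ close enough to 1, every minimizer solves the localization problem exactly, although the relaxation and its trace regularization both fail. No $p\ge 3/4$ has this property.

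# Chapter 1. Introduction

## 1.1 Background and motivation

In Sensor Network Localization (SNL), some nodes, called anchors, know their positions. The others must be located from distances measured between neighbors. The problem is NP-hard even for planar unit-disk graphs [1]. The semidefinite relaxation (SDR) of Biswas and Ye [3] lets the sensors leave the plane, and So and Ye [16] proved that it is exact precisely when the distances have a unique realization in all dimensions. For random unit-disk networks this happens once the mean degree is a large enough multiple of $\log n$ [9, 15]; see also [7].

To handle sparser networks, Sze [17] and Ji, Sze, Zhou, So and Ye [10] minimize the Schatten $p$-quasi-norm over the feasible set of the SDR. Their recovery guarantee covers the instances that the SDR already solves. Their experiments suggest that the regularizer does better on sparse networks. The thesis [17] recommends $p\in[0.4,0.6]$ and leaves a theoretical account of this choice open.

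The general theory of Schatten minimization [13, 18] does not settle the matter. It rests on null space or restricted isometry conditions, which force the low-rank solution to be unique, whereas a sparse random network contains ambiguous sensors. Recent landscape results for non-convex SNL [6] focus on complete graphs. To our knowledge, no earlier theorem shows that Schatten regularization improves on the SDR in the random unit-disk model.

We prove that it does, and we find the range of $p$ in which it does. The mechanism is as follows. Let $\rho$ be the radio range. The matrix variable has two eigenvalues of order $n$. Moving $m$ weakly held sensors by about $\rho$ toward the origin lowers these eigenvalues and saves about $n^{p-1}m\rho$. The move forces sensors out of the plane, but all of them can share one extra dimension, so the cost is only $(m\rho^2)^p$. At mean degree $a\log n$ we have $m\approx n^{1-a}$, and the two terms balance at

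$$p_c(a)=\frac{1+2a}{2+2a}.$$

This curve runs from $1/2$ at constant degree to $3/4$ at the connectivity threshold. The exponent $p=1/2$, used in most experiments of [17], fails at constant degree because of a logarithmic factor. The same analysis treats other concave spectral regularizers. At constant degree, those that grow more slowly than $\sqrt t$ at infinity succeed, however poorly they imitate the rank near zero.

The theorems concern global minimizers. We do not claim that the potential reduction algorithm of [10, 17] finds one.

Several ingredients are known. Deriving exact penalties from error bounds is classical [12]. The percolation and empty half-disk arguments are standard for random geometric graphs [8, 14]. Our two-sensor configurations are in the spirit of the small examples in [16] that separate uniqueness in the plane from uniqueness in all dimensions.

Chapter 2 gives the model and the theorems. Chapter 3 describes the structure of the random network. Chapter 4 analyzes the regularizer and completes the proofs.

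## 1.2 Preliminaries

### 1.2.1 Basic Notation

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The notation $O_P$ means bounded in probability, and $\tilde O$ hides a power of $\log n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### 1.2.2 Spectral Regularizers

A *regularizer* is a continuous, concave, nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$ and $f\not\equiv0$. Such a function is subadditive and satisfies $f(ct)\ge cf(t)$ for $0\le c\le1$. Its right derivative $f'$ is nonincreasing, with $f'(t)\le f(t)/t$. Rotfel'd's inequality [2, Theorem IV.2.14] gives

$$\operatorname{tr}f(M+M')\le\operatorname{tr}f(M)+\operatorname{tr}f(M')\qquad(M,M'\succeq0).\tag{1.1}$$

For $f(t)=t^p$ with $0<p\le1$, we have $\operatorname{tr}f(Z)=\|Z\|_p^p$.

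### 1.2.3 Poisson Processes

We use the Mecke formula [11]. For a Poisson process of intensity $\lambda$, the expected sum of a function over ordered $j$-tuples of distinct points is $\lambda^j$ times the integral of its expectation with those $j$ points added.

We also use *local dependence*. If $X=\sum_zX_z$ and each $X_z$ is independent of all but $\tilde O(1)$ of the other terms, then $\operatorname{Var}X=\tilde O(\sum_z\mathbb EX_z^2)$. Chebyshev's inequality then gives concentration.

# Chapter 2. The Random Localization Problem

## 2.1 Problem Statement

The nodes form a Poisson process of intensity $n$ on $[-\frac12,\frac12]^2$, with true positions $\bar x_i$. Almost surely no three are collinear. Two nodes are adjacent if their distance is at most $\rho$, and that distance is then known exactly. We call $k=\pi n\rho^2$ the mean degree. Nodes that are not anchors are sensors. Sensors with no path to an anchor are discarded, and $N$ denotes the number that remain.

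A *realization* assigns a vector $y_i=(x_i,h_i)\in\mathbb R^2\times\mathbb R^{r}$, for some $r$, to each sensor and anchor. It must keep the anchors at their true positions and preserve every edge length. It is *planar* if all $h_i$ vanish.

**Definition 2.1.** A sensor is *localizable* if it has its true position in every planar realization. A node is *fixed* if it has its true position in every realization.

By trilateration, a node with three fixed neighbors is fixed. We consider two ways of choosing the anchors.

1. **Dense anchors.** Each node is an anchor independently, with a constant probability $\alpha\in(0,1)$.
2. **Three anchors.** Here $k\ge k_0$, where $k_0$ is an absolute constant. The anchors are any *admissible* triple, meaning three nodes for which at least half of all nodes are fixed.

In the second model our statements hold simultaneously for all admissible triples. Lemma 3.1 shows that a uniformly random triple is admissible with probability at least $0.9$ for large $n$, and w.h.p. if $k=a\log n$.

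## 2.2 The Regularized Relaxation

The feasible matrices of the SDR are exactly

$$Z=\begin{pmatrix}I_2&X\\X^T&Y\end{pmatrix}=P^TP+H^TH,\qquad P=[\,I_2\ \ x_1\cdots x_N\,],\quad H=[\,0\ \ h_1\cdots h_N\,],$$

where $(x_i,h_i)$ is a realization [16]. They form a compact set. The estimated position of sensor $i$ is $x_i$. Define the *lift*

$$\tau(Z)=\operatorname{tr}(Y-X^TX)=\sum_i|h_i|^2 .$$

Then $\operatorname{rank}Z=2$ if and only if $\tau(Z)=0$.

A *minimizer* is a global minimizer of $\operatorname{tr}f(Z)$ over the feasible set. Unless stated otherwise, $f(t)=t^p$. This is model (4.1) of [17], and $p=1$ is trace regularization. We measure performance by

$$\operatorname{Err}(Z,\epsilon)=\#\{\text{localizable sensors } i:\ |x_i-\bar x_i|>\epsilon\rho\}.$$

## 2.3 Main Results

**Theorem 2.1.** *Let $k>0$ be constant, in either anchor model.*

1. *If $p<1/2$ and $c<\frac1{2p}-1$, then $\operatorname{Err}(Z,n^{-c})/n\to0$ in probability, uniformly over minimizers $Z$.*
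2. *If $1/2\le p\le1$, there is $c>0$ such that w.h.p. every minimizer has $\operatorname{Err}(Z,c)\ge cn$.*

**Theorem 2.2.** *In the same setting, let $f$ be any regularizer that does not depend on $n$.*

1. *If $f(t)/\sqrt t\to0$ as $t\to\infty$, then for every $\epsilon>0$, $\operatorname{Err}(Z,\epsilon)/n\to0$ in probability, uniformly over minimizers.*
2. *If $\limsup_{t\to\infty}f(t)/\sqrt t=\infty$, there are $c>0$ and a sequence $n\to\infty$ along which w.h.p. every minimizer has $\operatorname{Err}(Z,c)\ge cn$.*

For example, the first part covers the log-determinant regularizer $f(t)=\log(1+t)$.

**Theorem 2.3.** *Take three anchors and $k=a\log n$ with $0<a<1$. W.h.p. only $\tilde O(n^{1-a})$ sensors are not fixed.*

1. *If $p<p_c(a)$, there is $c>0$ such that w.h.p. every minimizer has $\operatorname{Err}(Z,n^{-c})\le n^{1-a-c}$.*
2. *If $p_c(a)<p\le1$, then for every $\epsilon>0$ there is $c>0$ such that w.h.p. every minimizer has $\operatorname{Err}(Z,c)\ge n^{1-a-\epsilon}$.*

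**Theorem 2.4.** *Take three anchors and $k=a\log n$.*

1. *For every $p<3/4$ there is $a_0<1$ such that, for $a_0<a<1$, w.h.p. every minimizer has rank 2. It then satisfies every distance equation in the plane and places every localizable sensor exactly.*
2. *If $3/4\le p\le1$, then for every $a\in(0,1)$, w.h.p. no minimizer has rank 2.*

A sensor misplaced by some feasible matrix is not fixed. The lower bounds therefore show that the SDR leaves at least $cn$ localizable sensors undetermined at constant degree, and at least $n^{1-a-\epsilon}$ at degree $a\log n$. Each positive result is thus a strict improvement on both the SDR and trace regularization.

# Chapter 3. Structure of the Network

Geometric constructions in this chapter use *range units*, in which the radio range is 1 and the intensity is $\lambda=k/\pi$. Formulas that contain $\rho$ use the original units. Let $Q_1$ and $Q_2$ be the squares of side $0.01$ centered at $-0.4e_1$ and $-0.4e_2$, in the original units.

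## 3.1 Fixed Nodes

For the three-anchor model, tile the square by $2^J\times2^J$ cells whose side lies in $(\frac1{20},\frac1{10}]$. A cell is *good* if it holds at least three nodes. Cells are bad independently, with a probability $q$ that tends to 0 as $k\to\infty$. A *good path* steps between good cells that share a side.

For a cell $z$ and $3\le j\le J$, let $S_j(z)$ be the rectangle of cells at most $2^j$ rows and columns away from $z$. Let $E_j(z)$ be the event that every band of $2^{j-3}$ consecutive rows, or columns, of $S_j(z)$ is crossed lengthwise by a good path. If a band is not crossed, a chain of bad cells touching at sides or corners joins its long sides. Counting such chains gives

$$\mathbb P(E_j(z)\text{ fails})\le2^{2j+5}(8q)^{2^{j-3}}.\tag{3.1}$$

We choose $k_0$ so that two conditions hold for $k\ge k_0$. First, the bounds (3.1) sum to at most $0.01$. Second, in the tiling of the whole plane, a given cell starts an infinite good path inside a prescribed half-plane, bounded by its own row or column, with probability at least $0.9$. The latter follows from the Peierls argument [8].

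Let $R(z)=2^{j_0}$, where $j_0\ge3$ is least such that $E_j(z)$ holds for all $j_0\le j\le J$. By (3.1), $R(z)$ has a uniform exponential tail. Adding nodes cannot increase it.

**Lemma 3.1.** *Let $k_0\le k=O(\log n)$. W.h.p. all $R(z)\le\log^2n$, and there is a connected set $\mathcal C$ of good cells with the following properties. Here $K$ is the set of nodes whose unit disk contains a cell of $\mathcal C$.*

1. *A network path that starts in $z$ and avoids $K$ stays within distance $R(z)$ of its start.*
2. *If a good path from $z$ leads more than $\log^2n$ rows or columns away, then $z\in\mathcal C$.*
3. *$K$ contains at least 98% of the nodes in each of $Q_1$, $Q_2$ and the whole square. The proportion is $1-o(1)$ if $k\to\infty$.*
4. *Every triple in $K$ is admissible, and every admissible triple makes all of $K$ fixed.*

*Proof.* The bound on $R$ follows from (3.1) and a union bound. On $E_j(z)$ the crossings of $S_j(z)$ lie in one cluster, since each horizontal crossing meets each vertical one. Each of them traverses a band of $S_{j+1}(z)$, so it meets a crossing at the next scale. Hence the crossings at all scales from $R(z)$ upward lie in one cluster. As $S_J(z)$ is the whole square, this cluster $\mathcal C$ does not depend on $z$.

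A curve from $z$ that leaves $S_{j_0}(z)$ traverses a band and so meets a cell of $\mathcal C$. This proves 2. If the curve consists of network edges, one of its nodes is within $1/2$ of that cell and therefore belongs to $K$. This proves 1.

If $R(z)=8$, then $z\in\mathcal C$. Count the nodes in cells for which $E_j(z)$ holds whenever $8\le2^j\le\log^2n$. The Mecke formula bounds the mean from below, and local dependence gives variance $\tilde O(n)$. This proves 3.

The nodes of two adjacent cells form a clique. By repeated trilateration, every realization agrees on $K$ with one isometric embedding of the plane. So $K$ is fixed as soon as three of its nodes are. Together with 3, this proves 4. □

Let $g_i$ be the hop distance from sensor $i$ to the fixed nodes, and put $W=\sum_ig_i^2$. Following a shortest path shows that, in every realization,

$$|y_i-(\bar x_i,0)|\le2\rho g_i,\qquad\text{and hence}\qquad\tau(Z)\le4\rho^2W.\tag{3.2}$$

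**Lemma 3.2.** *In the settings of Section 2.3 there is $c_0\in(0,1)$ such that w.h.p., for every realization and in the original units,*

$$|y_i|\le\tfrac34,\qquad\operatorname{tr}Z\le n,\qquad\sum_{\text{fixed sensors }i}\bar x_i\bar x_i^T\succeq c_0nI_2.\tag{3.3}$$

*If $k$ is constant, then $W=O_P(n)$.*

*Proof.* With dense anchors, $m<g_i<\infty$ implies that the first $m$ nodes of a breadth-first search from $i$ are sensors. Given the graph, this has probability at most $(1-\alpha)^m$.

With three anchors, a shortest path from $i\in z$ to the fixed nodes avoids $K$ until its end. Its even-numbered nodes are more than 1 apart. Lemma 3.1 and an area bound give $g_i\le CR(z)^2$.

In both cases $\max g_i=\tilde O(1)$ w.h.p., and for constant $k$ the Mecke formula gives $W=O_P(n)$. Since $|\bar x_i|\le2^{-1/2}$ and $N\le1.1n$ w.h.p., the first two bounds in (3.3) follow from (3.2).

Each of $Q_1,Q_2$ contains at least $cn$ fixed sensors w.h.p. With three anchors this is Lemma 3.1. With dense anchors, consider disjoint disks of diameter 1. Each contains three anchors and a sensor with constant probability, independently. Finally, $xx^T+x'x'^T\succeq0.1I_2$ for $x\in Q_1$ and $x'\in Q_2$. □

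## 3.2 An Error Bound

A *pinned graph* $\Gamma$ is a finite graph with free and pinned vertices, in which every free vertex has a path to a pinned one. Let $\bar x$ be a planar placement with edge lengths at most 1. For a placement $x$ that agrees with $\bar x$ on the pinned vertices, let $\mu(x)$ be the vector of squared edge lengths. Call $x$ a *solution* if $\mu(x)=\mu(\bar x)$.

Let $C_\Gamma(\bar x)\in[0,\infty]$ be the least constant with this property: for every such $x$ with edge lengths at most 1, some solution $x^\circ$ satisfies

$$\max_i|x_i-x_i^\circ|\le C_\Gamma(\bar x)\,\|\mu(x)-\mu(\bar x)\|_\infty .$$

Suppose that $\Gamma$ is a subgraph of the network and its pinned vertices are fixed. Projecting a realization to the plane lowers the squared length of an edge $ij$ by $|h_i-h_j|^2$. So for every feasible $Z$ there is a solution $x^\circ$ of $\Gamma$ with

$$\max_{i\in\Gamma}|x_i-x^\circ_i|\le\frac{2C_\Gamma}{\rho}\sum_{i\in\Gamma}|h_i|^2.\tag{3.4}$$

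**Lemma 3.3.** *$C_\Gamma(\bar x)$ is finite for almost every $\bar x$. If $\Gamma$ is connected, there are $C,\theta>0$ such that, for $t\ge1$, the placements with first vertex at the origin and $C_\Gamma>t$ have measure at most $Ct^{-\theta}$.*

*Proof.* Fix the pinned positions. Let $r$ be the maximal rank of the differential of $\mu$, and let $\Sigma$ be the set where the rank is smaller. Then $\Sigma$ is a null set. By the semialgebraic Sard theorem [4], $\mu(\Sigma)$ has dimension less than $r$. Off $\Sigma$, the map $\mu$ is locally a submersion onto an $r$-dimensional manifold, so $\mu^{-1}(\mu(\Sigma))$ is null as well.

For $\bar x$ outside this set, $\mu$ has constant rank near every solution. The rank theorem gives a linear error bound near each solution, and compactness gives $C_\Gamma<\infty$.

Where $C_\Gamma$ is finite, put $\phi=1/\max(1,C_\Gamma)$. This is a positive semialgebraic function, on a bounded set once the first vertex is at the origin. So $\Psi(\bar x,\phi(\bar x))=0$ for some nonzero polynomial $\Psi$ [4]. After dividing by a power of the last variable, we may assume $\Psi(\cdot,0)\not\equiv0$. Then $|\Psi(\bar x,0)|\le C\phi(\bar x)$. On a bounded set, a fixed nonzero polynomial is at most $s$ in absolute value on a set of measure $O(s^\theta)$, for some $\theta>0$ [5]. The claim follows. □

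## 3.3 Constant Mean Degree

A *defect* is a connected component of the graph induced by the sensors that are not fixed. Its outside neighbors are fixed, and pinning them gives a pinned graph. Solutions for different defects can be combined freely into a planar realization. In particular, every solution of a defect places its localizable sensors correctly.

**Lemma 3.4.** *Let $k$ be constant, in either anchor model, and let $\eta>0$. There is $C$ such that, with probability at least $1-\eta-o(1)$, all feasible $Z$ and all $\epsilon>0$ satisfy*

$$\operatorname{Err}(Z,\epsilon)\le\eta n+Cn\,\tau(Z)/\epsilon .$$

*Proof.* Fixed sensors have no error and can be ignored. Call a localizable sensor $v$ *$r$-local* if it is placed correctly by all solutions of some pinned subgraph that lies within distance $r$ of $v$ and whose pinned vertices are fixed. We first show that, for large $r$, the expected number of localizable sensors that are not $r$-local is an arbitrarily small fraction of $n$.

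With three anchors, on the event of Lemma 3.1, the defect of $v\in z$ is such a subgraph for $r=R(z)+1$. The tail bound on $R(z)$ gives the claim.

With dense anchors, extend the network to a marked Poisson process on the whole plane. Its law in range units does not depend on $n$. Let $r(v)$ be the least radius around $v$ containing a pinned subgraph that determines $v$, with anchors as pinned vertices and sensors as free vertices. Put $r(v)=\infty$ if there is none. A sensor that is localizable in the square has $r(v)<\infty$, because its component in the square is such a subgraph. Moreover, $\mathbb P(r<r(v)<\infty)\to0$ as $r\to\infty$. If $r(v)\le r$ and $v$ is farther than $r$ from the boundary, then $v$ is $r$-local. The Mecke formula gives the claim.

Now fix $r$. Call $v$ *$M$-tame* if at most $M$ nodes lie within $2r$ of it, and every pinned subgraph within $r$ of it has $C_\Gamma\le M$, for every choice of pinned vertices. Compare again with the process on the whole plane. Lemma 3.3 shows that the probability of not being $M$-tame tends to 0 as $M\to\infty$, uniformly in $n$.

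By Markov's inequality we can choose $r$ and $M$ so that, with the stated probability, at most $\eta n$ localizable sensors fail to be $r$-local and $M$-tame. Sum (3.4) over the others. Each $|h_j|^2$ is counted at most $M$ times, so their total error is at most $2M^2\tau(Z)/\rho$. At most $2M^2\tau(Z)/(\epsilon\rho^2)$ of them have error above $\epsilon\rho$, and $\rho^{-2}=O(n)$. □

## 3.4 Logarithmic Mean Degree

Call a defect $D$ *$t$-stable* if, for every feasible $Z$, it has a solution $x^\circ$ with

$$\max_{i\in D}|x_i-x_i^\circ|\le\frac{6t}{\rho}\sum_{i\in D}|h_i|^2 .\tag{3.5}$$

**Lemma 3.5.** *Take three anchors and $k=a\log n$ with $0<a<1$. There is an absolute constant $\theta>0$ such that, for any $t=t(n)\ge1$, the following hold w.h.p.*

1. *There are $\tilde O(n^{1-a})$ defects, each with $\tilde O(1)$ sensors. Hence $W=\tilde O(n^{1-a})$.*
2. *All but $\tilde O\big(n^{1-a}(n^{-a/51}+t^{-\theta})\big)$ defects are $t$-stable.*

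*Proof.* By Lemma 3.1, every defect has diameter $\tilde O(1)$. Poisson tail bounds then show that it has $\tilde O(1)$ sensors. Each sensor of a defect $D$ has at most two neighbors outside $D$. Thus any part of its unit disk that avoids $D$ contains at most two nodes.

*Nearly empty regions.* Each defect yields a region of the square that contains at most six nodes and is determined by at most three of its extreme sensors. If $D$ is not a clique, its width or its height exceeds $1/2$. There are three cases.

- *$D$ is at distance at least 2 from the boundary.* Take the open half-disk to the left of its leftmost sensor and the one to the right of its rightmost sensor. Their total area is $\pi$. If the width exceeds $1/2$, add a square of side $1/4$ that lies between the half-disks and above the top sensor, with a corner at that sensor. If only the height exceeds $1/2$, exchange the axes.
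- *$D$ is within 2 of exactly one side, say the bottom.* Keep the upper halves of the two half-disks, of total area $\pi/2$. If the width exceeds $1/2$, add the same square. If only the height exceeds $1/2$, use instead the half-disk above the top sensor. Add to it a square of side $1/4$ to the left of $D$, with a corner at the leftmost sensor and within the vertical range of $D$.
- *$D$ is within 2 of two sides.* Use one inward quarter-disk at an extreme sensor.

A region of area at least $s$ contains at most six nodes with probability $\tilde O(e^{-\lambda s})=\tilde O(n^{-as/\pi})$. Apply the Mecke formula to the determining sensors, which are within $\tilde O(1)$ of each other. The expected numbers of regions in the three cases are

$$\tilde O(n^{1-a}),\qquad\tilde O(n^{(1-a)/2}),\qquad\tilde O(n^{-a/4}).$$

By Markov's inequality, part 1 holds and the third case does not occur w.h.p. For a defect that is not a clique, the extra area $1/16$ contributes a factor $n^{-a/(16\pi)}\le n^{-a/51}$.

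*Cliques.* Let $D$ be a clique. If $|D|\le2$, let $\Gamma$ be $D$ with its pinned neighbors. Otherwise choose a triangle of largest area in $D$. All barycentric coordinates $\beta_{ic}$ of $D$ with respect to this triangle lie in $[-1,1]$.

Every realization maps $D$ isometrically, so $x_i=\sum_c\beta_{ic}x_c$, summed over the three corners. For planar solutions, each edge leaving $D$ therefore imposes an equation of degree at most 2 in the six corner coordinates. Such polynomials form a space of dimension 28. Hence at most 28 of these edges imply all the others.

Let $\Gamma$ consist of the triangle, these edges and their endpoints, together with all edges between its sensors in $D$. It is connected and has at most 59 vertices. Each solution of $\Gamma$ extends to a solution of $D$ by the barycentric formula. By (3.4), $D$ is $t$-stable if $C_\Gamma\le t$.

There are finitely many such graphs, so one $\theta$ in Lemma 3.3 serves for all. Repeat the Mecke computation with the vertices of $\Gamma$ added to the tuple. The condition $C_\Gamma>t$ contributes a factor $\tilde O(t^{-\theta})$. Markov's inequality proves part 2. □

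## 3.5 Traps

Consider adjacent sensors $u,v$ whose only other neighbors are fixed nodes $u_1,u_2$ and $v_1,v_2$, respectively. Let $r_u$ be the distance from $u$ to the line $u_1u_2$, and let $\nu_u$ be the unit normal of that line pointing toward $u$. Define $r_v,\nu_v$ in the same way, and put

$$A=r_u+(\bar x_v-\bar x_u)\cdot\nu_u,\qquad B=r_v+(\bar x_u-\bar x_v)\cdot\nu_v,\qquad\kappa=\nu_u\cdot\nu_v .$$

Thus $A$ is the signed distance of $v$ from the line $u_1u_2$, and $B$ is that of $u$ from $v_1v_2$. The four equations involving fixed nodes say exactly that, for some $\xi$ and $\zeta$,

$$x_u=\bar x_u-\xi\nu_u,\quad|h_u|^2=\xi(2r_u-\xi),\qquad x_v=\bar x_v-\zeta\nu_v,\quad|h_v|^2=\zeta(2r_v-\zeta).\tag{3.6}$$

Expanding the equation of the edge $uv$ gives

$$h_u\cdot h_v=A\xi+B\zeta-\kappa\xi\zeta.\tag{3.7}$$

**Definition 3.1.** The pair is a *trap* if $B\notin\{0,2\kappa r_u\}$ and $\zeta^*:=2Ar_u/(2\kappa r_u-B)$ lies in $(0,2r_v)$.

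Both sensors of a trap are localizable. Indeed, a planar solution has $\xi\in\{0,2r_u\}$ and $\zeta\in\{0,2r_v\}$. By (3.7), $\xi=2r_u$ would force $\zeta=\zeta^*$, and $\xi=0$ forces $\zeta=0$.

On the other hand, $\xi=2r_u$ and $\zeta=\zeta^*$ satisfy (3.6) and (3.7), with $h_u=0$ and $h_v$ in any direction. Putting the pair into this state, with all other nodes unchanged, is called *springing* the trap. The *shift* of the trap is $\delta=-2r_u\nu_u-\zeta^*\nu_v$. Its *cost* is $\zeta^*(2r_v-\zeta^*)\le1$.

An *$(m,\ell)$-supply* consists, for each $j=1,2$, of $2m$ traps in $Q_j$ with $|\delta-\ell e_j|\le\ell/100$.

**Lemma 3.6.**

1. *Let $k$ be constant, in either anchor model. There is $c_1>0$ such that, for every small enough constant $s>0$, w.h.p. there is an $(m,1)$-supply with $m=\lceil c_1s\log(1/s)\,n\rceil$ and all costs at most $s$.*
2. *Take three anchors, $k=a\log n$ and $0<\epsilon<1-a$. For some constant $\ell>0$, w.h.p. there is an $(m,\ell)$-supply with $m=\lceil n^{1-a-\epsilon}\rceil$.*

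*Proof.* We describe the traps in $Q_1$. A quarter turn gives those in $Q_2$. We identify nodes with their positions.

*The pattern for part 1.* Start from

$$v=(0,0),\quad u=(-0.5,0.7),\quad u_1=(0,1.2),\quad u_2=(0,1.4),\quad v_1=(0,-0.5),\quad v_2=(0,-0.8).$$

The required adjacencies and non-adjacencies of $u$ and $v$ hold strictly. In a small neighborhood of this pattern, regard $A$ and $r_v$ as the signed distances of $v$ from the two lines, positive to the left. They can be varied independently by moving $u_1$ and $v_1$ horizontally, so they form part of a smooth coordinate system.

Suppose $0<A\le r_v/2$. Since $r_u\approx\frac12$, $B\approx\frac12$ and $\kappa\approx1$, we have $0<\zeta^*\le3A<2r_v$. So the geometric conditions for a trap hold. The shift is close to $e_1$ and the cost is at most $6Ar_v$.

Let $\mathcal U$ be the set of these placements with $6Ar_v\le s$. For a constant $r_0>0$ and small $s$, its measure is at least

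$$c\int_{\sqrt s}^{r_0}\frac{s}{6r}\,dr\ \ge\ c's\log(1/s).\tag{3.8}$$

*The pattern for part 2.* Let $\eta=\epsilon/10$ and take

$$u=(0,0),\quad v=(\eta,0),\quad u_{1,2}=\Big(\tfrac\eta4,\pm\sqrt{1-\eta^2/4}\Big),\quad v_{1,2}=\big(1+\tfrac\eta2,\pm\eta\big).$$

The adjacency conditions again hold strictly. Here $r_u=\eta/4$, $r_v=1-\eta/2$, $A=-3\eta/4$, $B=1+\eta/2$ and $\kappa=1$. So $\zeta^*=3\eta^2/8$, and the shift is $\ell e_1$ with $\ell=\eta/2+3\eta^2/8$. Let $\mathcal U$ be a small neighborhood of this placement.

*Counting.* Translate the pattern to each site of a grid of spacing 10 well inside $Q_1$. There are at least $cn/k$ sites. Let $O$ be the union of the unit disks around $u$ and $v$. By the Mecke formula, a site has six nodes forming a placement in $\mathcal U$, with no other node in $O$, with probability

$$\lambda^6\int_{\mathcal U}e^{-\lambda\operatorname{area}(O)}.$$

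Here we use that a site can have at most one such six-tuple.

We also need $u_1,u_2,v_1,v_2$ to be fixed. With dense anchors, we require them to be anchors and $u,v$ to be sensors. This costs a factor $\alpha^4(1-\alpha)^2$.

With three anchors, consider the cells containing $(0,1.9)$ and $(0,-1.2)$ for the first pattern, or $(0,\pm1.5)$ and $(1.5,0)$ for the second. Each of the four nodes has one of these cells in its unit disk. Each of these cells bounds a half-plane of cells disjoint from $O$. Given the six nodes, with probability at least $0.7$ all these cells start good paths leading more than $\log^2n$ rows or columns away. Lemma 3.1 then puts the four nodes in $K$. At most three sites are lost because $u$ or $v$ is an anchor.

In part 1 a site succeeds with probability at least $cs\log(1/s)$, by (3.8). In part 2 the area of $O$ is at most $\pi+3\eta$, so the probability is at least $cn^{-a(1+\eta)}$. Each site event depends on a neighborhood of radius $O(\log^2n)$. Local dependence finishes the proof. □

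# Chapter 4. Choosing the Exponent

Throughout this chapter we use the original units and assume (3.3).

## 4.1 Below the Critical Exponent

**Lemma 4.1.** *Let $f$ be a regularizer, let $Z$ be feasible, and let $Z^\circ$ come from a planar realization $x^\circ$. Then*

$$\operatorname{tr}f(Z)-\operatorname{tr}f(Z^\circ)\ \ge\ c\,f(\tau(Z))-C\,\frac{f(n)}n\sum_i|x_i-x_i^\circ|,$$

*where $c$ and $C$ depend only on $c_0$.*

*Proof.* Let $T$ be the sum of all but the two largest eigenvalues of $Z$. Since $Z\succeq P^TP$ and $f$ is monotone and subadditive,

$$\operatorname{tr}f(Z)\ge\operatorname{tr}f(PP^T)+f(T).$$

Let $U$ project onto the orthogonal complement of the two leading left singular vectors of $\binom PH$. Then $T\ge\sum_i|Uy_i|^2$. Let $U_0$ project onto the orthogonal complement of the original plane, and put $\sigma=\|U-U_0\|$. The two kernels have equal dimension, so $\sigma$ is the norm of $U$ restricted to the original plane. The fixed sensors alone therefore give $T\ge c_0n\sigma^2$. Consequently

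$$\tau(Z)=\sum_i|U_0y_i|^2\le2T+2\sigma^2\sum_i|y_i|^2\le(2+2/c_0)\,T,$$

and so $f(T)\ge cf(\tau(Z))$.

Both $PP^T$ and $P^\circ P^{\circ T}$ are at least $c_0nI_2$. Their difference has norm at most $\frac32\sum_i|x_i-x_i^\circ|$. On $[c_0n,\infty)$ the function $f$ is Lipschitz with constant $f(n)/(c_0n)$. Since $\operatorname{tr}f(Z^\circ)=\operatorname{tr}f(P^\circ P^{\circ T})$, Weyl's inequality completes the proof. □

Take $x^\circ=\bar x$ and use (3.2). Every minimizer then satisfies

$$f(\tau(Z))\le C\rho\,W f(n)/n.\tag{4.1}$$

**Proof of Theorems 2.1(1) and 2.2(1).** Here $W=O_P(n)$ and $\rho=O(n^{-1/2})$, so (4.1) gives $f(\tau)=O_P(f(n)/\sqrt n)$. If $f(t)=o(\sqrt t)$, then $\tau\to0$ in probability, because $f$ is positive and nondecreasing on $(0,\infty)$. If $f(t)=t^p$, then $\tau=O_P(n^{1-1/(2p)})$. Apply Lemma 3.4, with constant $\epsilon$ or with $\epsilon=n^{-c}$, and let $\eta\to0$. □

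**Proof of Theorem 2.3(1).** The bound on the number of sensors that are not fixed is Lemma 3.5(1). Put $\gamma=(\frac12+a)/p-(1+a)$, which is positive exactly when $p<p_c(a)$. By (4.1) and Lemma 3.5, $\tau^p=\tilde O(n^{p-1/2-a})$. Hence

$$\tau/\rho^2=\tilde O(n^{1-a-\gamma}).$$

Take $t=n^{\gamma/3}$. Suppose a $t$-stable defect $D$ contains a localizable sensor with error above $n^{-\gamma/3}\rho$. By (3.5), $\sum_{i\in D}|h_i|^2\ge n^{-2\gamma/3}\rho^2/6$. So there are only $\tilde O(n^{1-a-\gamma/3})$ such defects. Lemma 3.5 bounds the number of defects that are not $t$-stable, and each defect has $\tilde O(1)$ sensors. Any $c<\min(\gamma/3,\ \theta\gamma/3,\ a/51)$ will do. □

## 4.2 Exact Recovery

**Proof of Theorem 2.4(1).** Let $a>0.99$ and $t=n^{2(1-a)/\theta}$. The bound in Lemma 3.5(2) tends to 0, so w.h.p. every defect is $t$-stable.

Let $Z$ be a minimizer with lift $\tau$. Combine the solutions from (3.5) into one planar realization $x^\circ$. Then $\sum_i|x_i-x_i^\circ|\le\tilde O(t)\,\tau/\rho$. By (3.2), the same sum is at most $4\rho W=\tilde O(n^{1-a})\rho$. Since $\min(s,1)\le s^p$, we obtain

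$$\sum_i|x_i-x^\circ_i|\le\tilde O(tn^{1-a})\,\rho\,(\tau/\rho^2)^p .$$

Lemma 4.1 and the optimality of $Z$ now give

$$\tau^p\le\tilde O\big(n^{\,2p-3/2+(1-a)(1+2/\theta)}\big)\,\tau^p .$$

If $p<3/4$ and $a$ is close enough to 1, the exponent is negative. For large $n$ this forces $\tau=0$. □

## 4.3 Above the Critical Exponent

Fix an $(m,\ell)$-supply and a constant $0<\beta\le\ell/100$. Suppose that a feasible $Z$ has $\operatorname{Err}(Z,\beta)<m$. In each of $Q_1$ and $Q_2$ we can then select $m$ traps whose sensors all have error at most $\beta\rho$.

Spring these $2m$ traps, using one common new coordinate for their heights. This gives a feasible matrix

$$Z'=P'^TP'+H_0^TH_0+ww^T .$$

Here $H_0$ is $H$ with the columns of the selected sensors set to zero, and $|w|^2$ is $\rho^2$ times the sum of the costs.

**Lemma 4.2.** *For large $n$, every regularizer $f$ satisfies*

$$\operatorname{tr}f(P'P'^T)\le\operatorname{tr}f(PP^T)-\ell\rho m f'(n),\tag{4.2}$$

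$$\operatorname{tr}f(Z')-\operatorname{tr}f(Z)\le-\ell\rho mf'(n)+2f(4\rho^2W)+f(2m\rho^2).\tag{4.3}$$

*Proof.* Springing a selected trap in $Q_j$ changes $PP^T$ by $\rho(\bar x_u\delta^T+\delta\bar x_u^T)$, plus a matrix of norm at most $2\beta\rho+O(\rho^2)$. We have $|\bar x_u+0.4e_j|\le0.01$ and $|\delta-\ell e_j|\le\ell/100$. So the change is within $0.1\ell\rho$ of $-0.8\ell\rho\,e_je_j^T$ in norm. Summing over both families gives

$$P'P'^T\preceq PP^T-\tfrac12\ell\rho m\,I_2 .$$

Both eigenvalues of $PP^T$ are at most $n$, so (4.2) follows.

Since $H_0H_0^T\preceq HH^T$, inequality (1.1) gives

$$\operatorname{tr}f(Z')\le\operatorname{tr}f(P'P'^T)+\operatorname{tr}f(H^TH)+f(2m\rho^2).$$

Compare the two largest eigenvalues of $Z$ with those of $P^TP$, and the others with those of $H^TH$. This gives

$$\operatorname{tr}f(Z)\ge\operatorname{tr}f(PP^T)+\operatorname{tr}f(H^TH)-2f(\tau(Z)).$$

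Subtracting and using (3.2) proves (4.3). □

Whenever the right side of (4.3) is negative, $Z$ is not a minimizer. Every minimizer then has $\operatorname{Err}(Z,\beta)\ge m$.

**Proof of Theorem 2.2(2), and of Theorem 2.1(2) for $p>1/2$.** Use Lemma 3.6(1) with any small constant $s$, so that $m$ has order $n$. The two positive terms in (4.3) are $O_P(1)$. The negative term is at most $-c\sqrt n f'(n)$.

For $f(t)=t^p$ with $p>1/2$, we have $\sqrt nf'(n)\to\infty$. For general $f$, a bound on $\sqrt tf'(t)$ for large $t$ would integrate to $f(t)=O(\sqrt t)$. So under the hypothesis of Theorem 2.2(2), $\sqrt nf'(n)\to\infty$ along a sequence. □

**Proof of Theorems 2.3(2) and 2.4(2).** We may decrease $\epsilon$ so that $\epsilon<1-a$ and $p(1+a)>\frac12+a+\epsilon$. Use Lemma 3.6(2). The negative term in (4.3) is at most $-cn^{p-1/2-a-\epsilon}$. By Lemma 3.5 the positive terms are $\tilde O(n^{-ap})$, which is of smaller order. This proves Theorem 2.3(2).

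Since $p_c(a)<3/4$ for all $a<1$, this applies to every $p\ge3/4$. A feasible matrix that misplaces a localizable sensor cannot have rank 2. This proves Theorem 2.4(2). □

## 4.4 The Exponent $p=1/2$

At $p=1/2$ and constant degree, the gain in (4.3) is only of constant order. We need a sharper comparison, and we need the logarithm in (3.8).

**Proof of Theorem 2.1(2) for $p=1/2$.** Take the supply of Lemma 3.6(1), with $s\le1/100$ so small that $m\ge576\,sn$. Put $\beta=s$. Suppose $\operatorname{Err}(Z,s)<m$, and construct $Z'$ as in Section 4.3. Both $\tau(Z)$ and $\tau(Z')$ are $O_P(1)$ by (3.2).

*Step 1: splitting the objective.* The objective equals $\|\binom PH\|_*$. Let $\Pi$ be the orthogonal projection onto $\ker P$. In a basis adapted to the row space and the kernel of $P$, the matrix becomes $\left(\begin{smallmatrix}P_1&0\\H_1&H_2\end{smallmatrix}\right)$, with $\|H_2\|_*=\|H\Pi\|_*$.

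Deleting the off-diagonal block does not increase the nuclear norm. In the other direction, the nuclear norm is at most $\operatorname{tr}(P_1^TP_1+H_1^TH_1)^{1/2}+\|H_2\|_*$. Since $P_1^TP_1\succeq c_0nI_2$, concavity of the square root gives

$$0\le\operatorname{tr}Z^{1/2}-\|P\|_*-\|H\Pi\|_*\le\frac{\tau(Z)}{2\sqrt{c_0n}}.\tag{4.4}$$

The same holds for $Z'$, with the projection $\Pi'$ onto $\ker P'$.

We have $\|P-P'\|_F=O(\rho\sqrt m)=O(1)$, and the singular values of $P$ and $P'$ are at least $\sqrt{c_0n}$. Hence $\|\Pi-\Pi'\|_F=O(n^{-1/2})$, and $\|H_0(\Pi-\Pi')\|_*=O_P(n^{-1/2})$. Combining (4.2) and (4.4), we get

$$\operatorname{tr}Z'^{1/2}-\operatorname{tr}Z^{1/2}\le-\frac{\rho m}{2\sqrt n}+|w|+\|H_0\Pi\|_*-\|H\Pi\|_*+O_P(n^{-1/2}).\tag{4.5}$$

*Step 2: removing the old heights.* Let $G=H-H_0$. It is supported on the $4m$ selected columns. By (3.6), each of these has squared norm at most $2s\rho^2$. So $\|G\|_F^2\le8ms\rho^2$.

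Let $S$ be the coordinate projection onto the selected columns. Let $V$ be the orthogonal projection onto the range of $SP^T$, which has dimension at most 2. Put $G'=G(I-V)$. This matrix is still supported on the selected columns, and $G'P^T=0$. Hence $G'\Pi=G'$ and $(H_0\Pi)G'^T=H_0G'^T=0$. It follows that

$$(H_0\Pi+G')(H_0\Pi+G')^T\succeq(H_0\Pi)(H_0\Pi)^T .$$

Also $H\Pi=H_0\Pi+G'+GV\Pi$, and the last term has rank at most 2. Therefore

$$\|H_0\Pi\|_*\le\|H_0\Pi+G'\|_*\le\|H\Pi\|_*+\sqrt2\,\|G\|_F\le\|H\Pi\|_*+4\rho\sqrt{ms}.$$

*Step 3: conclusion.* The costs are at most $s$, so $|w|\le\rho\sqrt{2ms}$. Substituting in (4.5) and using $m\ge576\,sn$ gives

$$\operatorname{tr}Z'^{1/2}-\operatorname{tr}Z^{1/2}\le-\frac{\rho m}{2\sqrt n}+6\rho\sqrt{ms}+O_P(n^{-1/2})\le-\frac{\rho m}{4\sqrt n}+O_P(n^{-1/2}).$$

The quantity $\rho m/\sqrt n$ is bounded below by a positive constant, and the error term is uniform in $Z$. So w.h.p. no such $Z$ is a minimizer, and every minimizer has $\operatorname{Err}(Z,s)\ge m\ge sn$. □

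# Chapter 5. Conclusion and Future Works

On random planar unit-disk networks with exact distances, global Schatten minimization recovers sensors that the SDR and trace regularization miss, provided that $p$ is small enough. The threshold is $1/2$ at constant degree, in both anchor models. With three anchors and degree $a\log n$, $0<a<1$, it is $(1+2a)/(2+2a)$. As $a$ approaches 1, the threshold for exact recovery approaches $3/4$.

These asymptotic results agree with the poor performance of large $p$ reported in [17]. They do not explain the poor performance of very small $p$ there, which was observed at critical points found by a local method.

The main open question is which critical points the potential reduction algorithm reaches. Lemma 3.4 holds for every feasible matrix. At constant degree it therefore reduces the accuracy of any such output to the size of the observable quantity $\operatorname{tr}(Y-X^TX)$. We have also not treated the boundary case $p=p_c(a)$ for $a>0$, the exact-recovery threshold for general $a$, or noisy distances.
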